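\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Hidden symmetries of point-to-line percolation]{Hidden symmetries of exponential point-to-line\\ last passage percolation via Wronskians}
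\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study directed last passage percolation from a point to the boundary of a Young diagram, with independent exponential waiting times of rates $\alpha_i+\beta_j$. We determine all rearrangements of the parameters that preserve the law of the passage time whenever one column with an arbitrary parameter is attached to the diagram. They are those that fix an explicit space of polynomials. For a line of rational slope, whose staircase has steps with $p$ rows and $q$ columns, they are generated by permutations within steps and by exchanges of adjacent steps that satisfy the Prouhet--Tarry--Escott equations of degree $p+q-1$. When all steps are related in this way, we obtain an extension to every rational slope of the model solved by symplectic Schur functions. We give an explicit Fredholm determinant for it and prove Tracy--Widom GOE fluctuations for parameters in a compact set.
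\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this paper we ask when the parameters of an inhomogeneous directed last passage percolation (dLPP) model can be reordered without changing the law of the passage time to a line. The question is suggested by the point-to-line model of Bisi and Zygouras \cite{BZ19a,BZ19b}. There the line has slope $-1$, and the row and the column that meet at a point of the line carry the same parameter. This matching brings in the symplectic Schur functions. It also makes the law symmetric in all the parameters, although a permutation changes the passage times to the individual points of the line. We find the matching condition for every rational slope, prove a converse, and solve the model that it defines.

We first describe the setting. Let $\lambda=(\lambda_1\geq\dots\geq\lambda_m\geq1)$ be a Young diagram with $m$ rows and $\ell=\lambda_1$ columns, indexed like a matrix. A \emph{model} on $\lambda$ consists of real parameters $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_\ell$, with $\alpha_i+\beta_j>0$ for $(i,j)\in\lambda$, and of independent waiting times $W_{i,j}\sim\Exp(\alpha_i+\beta_j)$. Set
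\begin{equation}
G(i,j):=\max_{\pi}\sum_{(i',j')\in\pi}W_{i',j'}\,,\qquad \tau:=G(1,1)\,,
\end{equation}
where $\pi$ runs over the down-right paths in $\lambda$ that start at $(i,j)$.

It is convenient to encode a model by a \emph{word} $\omega$. Walk along the boundary of $\lambda$ from its bottom left end to its top right end. Write a column letter $\beta_j$ when passing under column $j$, and a row letter $\alpha_i$ when passing the end of row $i$. An \emph{extension} is a model with word $\omega^-\omega\,\omega^+$. If $\omega^+$ has $i_0$ row letters and $\omega^-$ has $j_0$ column letters, the original model occupies rows $i_0+1,\dots,i_0+m$ and columns $j_0+1,\dots,j_0+\ell$. We call a cell $(i,j)$ of the extension \emph{visible} if
\[
i\notin\{i_0+2,\dots,i_0+m\}\qquad\text{and}\qquad j\notin\{j_0+2,\dots,j_0+\ell\}\,.
\]
The cell $(1,1)$ is always visible. Finally, we attach to the model the space of polynomials
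\begin{equation}\label{eq:U}
U:=\spn\Big\{\prod_{k<j}(z+\beta_k)\prod_{i\colon\lambda_i<j}(z-\alpha_i)\ \colon\ 1\leq j\leq\ell\Big\}\,.
\end{equation}

Our first result says that $U$ is a complete invariant. By a \emph{rearrangement} we mean a second model on $\lambda$ in which $\tilde\alpha$ is a permutation of $\alpha$ and $\tilde\beta$ is a permutation of $\beta$. All objects attached to it carry a tilde.

\begin{theorem}\label{thm:main}
For a model and a rearrangement of it, the following are equivalent.
\begin{itemize}
\item[(i)] $U=\tilde U$.
\item[(ii)] For all extensions $\omega^-\omega\,\omega^+$ and $\omega^-\tilde\omega\,\omega^+$, the passage times $G(i,j)$ from the visible cells have the same joint law. This includes the case where $\omega^\pm$ are empty.
\item[(iii)] For all large $\gamma$, the passage time from $(1,1)$ has the same law in the two models after a column of length $m$ and parameter $\gamma$ has been attached on their left.
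\end{itemize}
\end{theorem}

For lines of rational slope we can solve condition (i) completely. Fix $p,q,n\geq1$, put $d:=p+q$, and consider the \emph{staircase} whose word consists of $n$ \emph{steps}, each made of $q$ column letters followed by $p$ row letters. Then $\tau$ is the largest of the passage times from $(1,1)$ to the points $((n+1-k)p,kq)$, $1\leq k\leq n$. If $p$ and $q$ are coprime, these are all the points of $\mathbb N^2$ on the line $i/p+j/q=n+1$. To the $k$-th step we attach the polynomial
\[
P_k(z):=\prod_{\alpha\text{ in step }k}(z-\alpha)\prod_{\beta\text{ in step }k}(z+\beta)\,.
\]
It determines the parameters of the step up to their order, since the $\alpha$'s are its $p$ largest zeros. We say that two such polynomials, or steps, are \emph{matched} if their difference is constant. By Newton's identities, this means that the power sums
\begin{equation}\label{eq:PTE}
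\sum\alpha^r+\sum(-\beta)^r\,,\qquad r=1,\dots,d-1\,,
\end{equation}
are the same for both steps. These are the equations of the ideal Prouhet--Tarry--Escott problem, here over the reals.

\begin{theorem}\label{thm:stair}
A rearrangement of a staircase model satisfies the conditions of Theorem~\ref{thm:main} if and only if $(\tilde P_1,\dots,\tilde P_n)$ can be obtained from $(P_1,\dots,P_n)$ by successive exchanges of adjacent matched polynomials.
\end{theorem}

For example, $\{1,5,6\}$ and $\{2,3,7\}$ have equal sums and equal sums of squares. Take $p=1$, $q=n=2$, $\alpha=(6,7)$ and $\beta=(-2,-3,-1,-5)$, and exchange the two steps. We find that $\tau$ has the same law for the two arrays of rates
\begin{equation}\label{eq:example}
\begin{matrix}4&3&5&1\\5&4&&\end{matrix}
\qquad\quad\text{and}\qquad\quad
\begin{matrix}6&2&5&4\\5&1&&\end{matrix}\ .
\end{equation}
A direct computation gives $\E\,\tau=329/180$ in both cases. The four passage times from $(1,1)$ to the corners $(1,4)$ and $(2,2)$ have four different means.

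Suppose now that all the steps are matched. The $P_k$ then have a common derivative, whose $q$-th smallest zero strictly separates the $-\beta$'s from the $\alpha$'s by Rolle's theorem. Adding a constant to every $\alpha_i$ and subtracting it from every $\beta_j$ does not change the rates, so we may move this zero to the origin. The model then takes the following form.

Fix a real polynomial $Q$ of degree $d$, with leading coefficient $(-1)^{p+1}$ and $Q(0)=Q'(0)=0$. Let $\cT\subset(0,\infty)$ be the set of those $t$ for which $t-Q$ has $p$ positive and $q$ negative zeros, counted with multiplicity. For $t\in\cT$ write
\begin{equation}\label{eq:pencil}
t-Q(z)=A_t(z)B_t(z)\,,\qquad A_t(z)=\prod_{\alpha}(\alpha-z)\,,\qquad B_t(z)=\prod_\beta(\beta+z)\,,
\end{equation}
with all $\alpha,\beta>0$. In the \emph{matched model} with parameters $t_1,\dots,t_n\in\cT$, step $k$ carries the $\alpha$'s and $\beta$'s given by \eqref{eq:pencil} with $t=t_k$. By Theorem~\ref{thm:stair}, the law of $\tau$ is symmetric in $t_1,\dots,t_n$.

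For $p=q=1$ we have $Q(z)=z^2$ and $\alpha=\beta=\sqrt t$, which for even $n$ is the model of \cite{BZ19b}. For $p=1$ and $q=2$ we may take $Q(z)=z^3+z^2$, and then $\cT=(0,4/27]$. In Section~\ref{sec:fredholm} we express the law of $\tau$ in any matched model as a Fredholm determinant whose kernel is a single contour integral. Its limit is the Tracy--Widom GOE distribution function in the form found in \cite{Sa05,FS05}:
\begin{equation}\label{eq:GOE}
F_1(s)=\det\big(I-\Ai(\xi+\eta)\big)_{L^2(s/2,\infty)}\,.
\end{equation}

\begin{theorem}\label{thm:GOE}
Fix $p,q,Q$ and a compact set $\cT_0\subset\cT$. For each $n$, take a matched model with arbitrary $t_1,\dots,t_n\in\cT_0$, which may depend on $n$. Put
\[
a_r:=\sum_{i=1}^{np}\alpha_i^{-r}\,,\qquad b_r:=\sum_{j=1}^{nq}\beta_j^{-r}\,,\qquad
\sigma_n:=\Big(\frac{a_3b_2+a_2b_3}{a_2+b_2}\Big)^{1/3}.
\]
Then, for every $s\in\R$,
\[
\lim_{n\to\infty}\P\big(\tau\leq a_1+2^{-2/3}\sigma_n s\big)=F_1(s)\,.
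\]
\end{theorem}

For $p=q=1$, the symmetry of the law of $\tau$ in the matched model can be read off the formulae of Baik and Rains \cite{BR01}; see also \cite{BZ22,FW20}. Many other invariances of dLPP are known. They include shift and flip invariance \cite{BGW22,G21,D22}, permutation invariance \cite{BEMSS25}, and half-space versions \cite{L26}. Those results preserve joint laws of point-to-point passage times under combinatorial conditions on the endpoints. The symmetries found here depend on algebraic relations between the rates, and \eqref{eq:example} shows that they need not preserve the point-to-point laws. To the best of our knowledge, the criterion of Theorem~\ref{thm:main}, the exchanges for $d\geq3$ and the converse in Theorem~\ref{thm:stair} are new. The matching condition has a classical relative in the theorem of Brown and Halmos \cite{BH64}: apart from triangular cases, two Toeplitz operators commute only if their symbols are affinely dependent.

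GOE fluctuations for i.i.d.\ exponential waiting times and any slope are due to Ferrari and Occelli \cite{FO18}. For rational slopes this is the case $\alpha_i=p/d$, $\beta_j=q/d$ of Theorem~\ref{thm:GOE}. Kernels containing sums over the roots of a polynomial, as ours does, appear for homogeneous TASEP with periodic initial data in \cite{BFP07}. For general initial data there are Fredholm determinants in terms of random walk hitting problems \cite{MQR21}, also with inhomogeneous rates \cite{BLSZ23}. The matched model is an inhomogeneous family in which no hitting problem remains to be solved.

Our method is to follow the vector of passage times from one column to the next. Its law has a determinantal form of the kind introduced by Sch\"utz \cite{S97} and developed for dLPP in \cite{DW08,J10}; FitzGerald and Warren \cite{FW20} use this form for the line of slope $-1$. We keep track only of the space spanned by the functions in the determinant. This is the solution space of a differential equation with constant coefficients, and $U$ is its space of boundary conditions. To compare joint laws we add a Markov swap of the kind used by Petrov and Saenz \cite{PS22}. We prove all the properties of these tools that we need. The route from a finite determinant to \eqref{eq:GOE} follows the plan of \cite{BZ19b}.

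\medskip
\noindent{\bf Organization of the paper}: Section~\ref{sec:wronskian} develops the determinantal formulae. Section~\ref{sec:class} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:stair}. In Section~\ref{sec:fredholm} we identify the analog of the symplectic Schur functions and obtain the Fredholm determinant. Theorem~\ref{thm:GOE} is proved in Section~\ref{sec:GOE}.

\section{From passage times to Wronskians}\label{sec:wronskian}

Let $\W_k:=\{g\in\R^k\colon g_1\geq\dots\geq g_k\geq0\}$, with $\W_0$ a single point. We consider three moves on a state $g\in\W_k$ that carries row parameters $\alpha=(\alpha_1,\dots,\alpha_k)$. All exponential variables below are independent of each other and of $g$.
\begin{itemize}
\item The \emph{row move} appends a parameter $\alpha_{k+1}$ and the coordinate $g_{k+1}=0$.
\item The \emph{column move} with parameter $\beta>-\min_i\alpha_i$ replaces $g$ by $g^+$, where $g^+_i=W_i+\max(g_i,g^+_{i+1})$, $g^+_{k+1}=0$ and $W_i\sim\Exp(\alpha_i+\beta)$.
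\item The \emph{swap} at $i$ is defined when $\alpha_i<\alpha_{i+1}$. It exchanges these two parameters and replaces $g_{i+1}$ by $\max(g_{i+1},g_i-E)$, where $E\sim\Exp(\alpha_{i+1}-\alpha_i)$.
\end{itemize}
Start from $\W_0$ and read the word of a model from right to left, making a row or column move for each letter. The state after the letter $\beta_j$ is then the vector $(G(i,j))_i$ of passage times from column $j$.

For a smooth function $\Phi\colon[0,\infty)\to\R^k$ and $u\in\W_k$, put
\begin{equation}\label{eq:X}
X_i^\Phi(v):=\e^{-\alpha_iv}(\partial-\alpha_{i+1})\cdots(\partial-\alpha_k)\Phi(v)\,,\qquad
F_\Phi(u):=\det\big[X_1^\Phi(u_1),\dots,X_k^\Phi(u_k)\big]\,.
\end{equation}
Observe that
\begin{equation}\label{eq:parallel}
(X_i^\Phi)'(v)=\e^{(\alpha_{i-1}-\alpha_i)v}X_{i-1}^\Phi(v)\,,\qquad 2\leq i\leq k\,.
\end{equation}
We say that a random state $g$ has \emph{type} $(\alpha,V)$ if the space of functions $V$ has a basis $\Phi=(\phi_1,\dots,\phi_k)$ such that
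\[
\P(g_i\leq u_i\text{ for all }i)=F_\Phi(u)\qquad\text{for all }u\in\W_k\,.
\]
These probabilities determine the law of $g$. A change of basis multiplies $F_\Phi$ by a constant, so \emph{two random states of the same type have the same law}. Taking all the $u_i$ equal, we get
\begin{equation}\label{eq:Wr}
\P(g_1\leq u)=(-1)^{k(k-1)/2}\,\e^{-u\sum_i\alpha_i}\Wr\Phi(u)\,,\qquad \Wr\Phi:=\det[\Phi,\Phi',\dots,\Phi^{(k-1)}]\,.
\end{equation}

\begin{proposition}\label{prop:moves}
Let $g$ have type $(\alpha,V)$, with basis $\Phi$. After each move the state again has a type, given by the new row parameters and the following space.
\begin{itemize}
\item[(a)] Row move: $\{\psi\colon(\partial-\alpha_{k+1})\psi\in V\}$.
\item[(b)] Column move: $\{\psi\colon(\partial+\beta)\psi\in V,\ \psi(0)=0\}$. More precisely, the new distribution function on $\W_k$ is $\prod_i(\alpha_i+\beta)\cdot F_\Psi$, where $\Psi(v)=\int_0^v\e^{-\beta(v-x)}\Phi(x)\dd x$.
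\item[(c)] Swap: the same space $V$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose $\psi_l$ with $(\partial-\alpha_{k+1})\psi_l=\phi_l$ for $l\leq k$, and let $\psi_{k+1}(x)=\e^{\alpha_{k+1}x}$. Then $X_i^\Psi=(X_i^\Phi,0)$ for $i\leq k$, and the last component of $X_{k+1}^\Psi$ is $1$. Hence $F_\Psi(u_1,\dots,u_{k+1})=F_\Phi(u_1,\dots,u_k)$, as required.

(b) Fix $u\in\W_k$. Put $v_0:=u_1$ and $v_i:=\min(u_i,v_{i-1})-W_i$. Unfolding the recursion for $g^+$, we see that $g_i^+\leq u_i$ for all $i$ if and only if $g_i\leq v_i$ for all $i$. The $v_i$ decrease, so this event has probability $\E[F_\Phi(v_1,\dots,v_k);\,v_k\geq0]$.

Write $Y_i=X_i^\Phi$ and $X_i=X_i^\Psi$, and define the exterior products
\[
\Omega_i(c):=X_i(\min(u_i,c))\wedge\dots\wedge X_k(\min(u_k,c))\,,\qquad\Omega_{k+1}:=1\,.
\]
We claim that, for $c\geq0$,
\begin{equation}\label{eq:induction}
\E\big[Y_i(v_i)\wedge\dots\wedge Y_k(v_k);\,v_k\geq0\ \big|\ v_{i-1}=c\big]=\prod_{l\geq i}(\alpha_l+\beta)\cdot\Omega_i(c)\,.
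\end{equation}
The case $i=1$, $c=u_1$ is (b). By downward induction on $i$, it is enough to show that
\[
\int_0^b\e^{-(\alpha_i+\beta)(b-v)}\,Y_i(v)\wedge\Omega_{i+1}(v)\dd v=\Omega_i(c)\,,\qquad b:=\min(u_i,c)\,.
\]
Since $\Phi=(\partial+\beta)\Psi$, the function $\e^{(\alpha_i+\beta)v}Y_i(v)$ is the derivative of $\e^{(\alpha_i+\beta)v}X_i(v)$. We integrate by parts. The boundary term at $b$ is $X_i(b)\wedge\Omega_{i+1}(b)=\Omega_i(c)$. The one at $0$ vanishes, because it contains the factor $X_k(0)=\Psi(0)=0$.

It remains to check that $X_i(v)\wedge\Omega_{i+1}'(v)=0$ for almost every $v$. The factor of index $l>i$ has a nonzero derivative only if $v<u_l$. In that case $v<u_{l-1}$, so the preceding factor is $X_{l-1}(v)$. This is parallel to $X_l'(v)$ by \eqref{eq:parallel}.

(c) Put $\delta:=\alpha_{i+1}-\alpha_i$, $a:=u_{i+1}$, $b:=u_i$ and $X_l=X_l^\Phi$. The new state lies below $u$ if and only if $g$ does and $g_i\leq a+E$. So we must replace the column $X_i(b)$ of $F_\Phi(u)$ by $\E X_i(\min(b,a+E))$. By \eqref{eq:parallel}, this expectation equals
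\[
\e^{-\delta(b-a)}X_i(b)+\delta\int_a^b\e^{-\delta(v-a)}X_i(v)\dd v
=\e^{\delta a}\big[X_{i+1}'(b)+\delta X_{i+1}(b)-\delta X_{i+1}(a)\big]\,.
\]
The last term is parallel to the next column and can be dropped. We move the factor $\e^{\delta a}$ to that column. With $\Theta:=\prod_{l>i+1}(\partial-\alpha_l)\Phi$, the two columns become
\[
\e^{-\alpha_{i+1}b}(\partial-\alpha_i)\Theta(b)\qquad\text{and}\qquad\e^{-\alpha_ia}\Theta(a)\,.
\]
These are the columns in \eqref{eq:X} with $\alpha_i$ and $\alpha_{i+1}$ exchanged. The other columns are symmetric in these two parameters.
\end{proof}

There are enough states with a type to identify Markov kernels.

\begin{lemma}\label{lem:kernels}
Fix $\alpha\in\R^k$. If two sequences of moves transform $(\alpha,V)$ in the same way for every $V$, then they define the same Markov kernel on $\W_k$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:moves}, the two kernels agree on every initial law that has a type. Each move is a continuous function of the state and of independent noise. It therefore suffices to approximate every point mass weakly by such laws.

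Take disjoint compact intervals $I_1>\dots>I_k$ in $(0,\infty)$, and smooth distribution functions $\chi_l$ with $\chi_l'$ supported in $I_l$. Let $\phi_l$ be the solution of
\[
(\partial-\alpha_{l+1})\cdots(\partial-\alpha_k)\phi_l(x)=\e^{\alpha_lx}\chi_l(x)
\]
that vanishes to the left of $I_l$. The $l$-th component of $X_i^\Phi$ vanishes to the left of $I_l$ for every $i$. It equals $\chi_l$ if $i=l$, and it is supported in $I_l$ if $i<l$.

Consider the term of a permutation $\sigma\neq\mathrm{id}$ in $F_\Phi(u)$. Let $i$ be the least index moved by $\sigma$, so that $\sigma(i)>i$ and $i':=\sigma^{-1}(i)>i$. If the term is nonzero, then $u_i\in I_{\sigma(i)}$ and $u_{i'}\geq\min I_i>u_i$, which is impossible in $\W_k$. Hence $F_\Phi(u)=\prod_l\chi_l(u_l)$. These product laws approximate every point mass on $\W_k$.
\end{proof}

Now let $\omega$ be the word of a model, and put $\Pi(z):=\prod_i(z-\alpha_i)\prod_j(z+\beta_j)$. Iterating (a) and (b), we see that reading $\omega$ from right to left transforms a space $V$ into
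\begin{equation}\label{eq:action}
\omega V:=\big\{\psi\colon\ \Pi(\partial)\psi\in V\,,\quad(f(\partial)\psi)(0)=0\ \text{ for all }f\in U\big\}\,.
\end{equation}
Indeed, the letter $\beta_j$ imposes the condition $(f(\partial)\psi)(0)=0$, where $f$ is the product of the linear factors of all the letters to its left. This is the $j$-th polynomial in \eqref{eq:U}. In particular, $\P(\tau\leq u)$ is given by \eqref{eq:Wr} for a suitable basis $\Phi$ of the $m$-dimensional space $\omega\{0\}$.

\section{Classification of the symmetries}\label{sec:class}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Clearly (ii) implies (iii). We will use throughout that $\Pi=\tilde\Pi$.

{\bf Step 1: (i) implies (ii).} The two chains are the same while $\omega^+$ is being read. Let $T$ and $\tilde T$ be the kernels from $\W_{i_0}$ to $\W_{i_0+m}$ given by $\omega$ and $\tilde\omega$. Their output is the vector of passage times from column $j_0+1$.

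Let $S$ be a sequence of swaps that sorts the parameters in positions $i_0+1,\dots,i_0+m$ into nonincreasing order, and define $\tilde S$ likewise. They act on $\W_k$ for every $k\geq i_0+m$, and they change only the coordinates $i_0+2,\dots,i_0+m$. We compose kernels in the order in which they are applied. By (i), \eqref{eq:action} and Lemma~\ref{lem:kernels},
\[
TS=\tilde T\tilde S\,.
\]
Let $K_1,\dots,K_r$ be the kernels of the letters of $\omega^-$ in the first model, in the order of reading. Let $K_1^*,\dots,K_r^*$ be the kernels of the same letters for the sorted row parameters. Lemma~\ref{lem:kernels} also gives $K_lS=SK_l^*$.

Let $M_0,\dots,M_r$ be operators of multiplication by bounded measurable functions that do not depend on the coordinates $i_0+2,\dots,i_0+m$. They commute with $S$, and $S1=1$. Therefore
\[
TM_0K_1M_1\cdots K_rM_r1=TM_0K_1M_1\cdots K_rM_rS1=TS\,M_0K_1^*M_1\cdots K_r^*M_r1\,.
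\]
The right-hand side is the same for the two models. Given the chain up to the end of $\omega^+$, the visible passage times in columns $j\leq j_0+1$ thus have the same conditional law. This proves (ii).

{\bf Step 2: (iii) implies (i).} Let $V=\omega\{0\}$, and let $\Phi$ be a basis for which $F_\Phi$ is the distribution function of the first column. Its components are real analytic on $\R$. Attach the column $\gamma$, and let $\Psi$ be as in Proposition~\ref{prop:moves}(b). Since $(\partial+\gamma)\Psi=\Phi$, we have $\Wr\Psi=\det[\Psi,\Phi,\dots,\Phi^{(m-2)}]$. By \eqref{eq:Wr}, the new passage time has distribution function
\[
(-1)^{m(m-1)/2}\prod_i(\alpha_i+\gamma)\ \e^{-u\sum_i\alpha_i}\int_0^u\e^{-\gamma(u-x)}\Delta(x,u)\dd x\,,
\]
where
\[
\Delta(x,u):=\det\big[\Phi(x),\Phi(u),\Phi'(u),\dots,\Phi^{(m-2)}(u)\big]\,.
\]
The prefactor is the same for both models. By (iii) and uniqueness of Laplace transforms, $\Delta=\tilde\Delta$ for $0\leq x\leq u$, hence everywhere by analyticity.

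Choose $u_0$ with $\Wr\Phi(u_0)\neq0$. Taylor expansion gives $\Delta(x,u)=(x-u)^{m-1}\Delta_0(x,u)$, with $\Delta_0$ analytic and $\Delta_0(u_0,u_0)\neq0$. For $0\leq j<m$, the function $x\mapsto\partial_u^j\Delta(x,u_0)$ therefore vanishes at $u_0$ to order exactly $m-1-j$. These $m$ functions are linearly independent, and they belong to both $V$ and $\tilde V$. Hence $V=\tilde V$.

Finally, $(f,\psi)\mapsto(f(\partial)\psi)(0)$ is a nondegenerate pairing between the polynomials of degree less than $\deg\Pi$ and the solutions of $\Pi(\partial)\psi=0$. By \eqref{eq:action}, $V$ is the annihilator of $U$. Thus $U=\tilde U$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:stair}}]
Let $\R[z]_{<q}$ denote the polynomials of degree less than $q$, and put
\[
\cU:=\sum_{k=0}^nP_1\cdots P_k\,\R[z]_{<q}\,.
\]
By \eqref{eq:U}, $U$ is the same sum without the term $k=n$. It consists of the elements of $\cU$ of degree less than $nd$. As $P_1\cdots P_n=\tilde P_1\cdots\tilde P_n$, condition (i) is equivalent to $\cU=\tilde\cU$.

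If $P_k-P_{k+1}$ is constant, then $\R[z]_{<q}+P_k\R[z]_{<q}=\R[z]_{<q}+P_{k+1}\R[z]_{<q}$. Exchanging the two polynomials therefore preserves the sum of the terms $k-1$ and $k$, and it does not affect the other terms. This proves sufficiency.

For necessity, assume $\cU=\tilde\cU$ and use induction on $n$, the case $n=0$ being empty. Put $P:=P_1$. Every polynomial has a unique expansion $\sum_{j<d}z^jf_j(P)$ with polynomials $f_j$. Let $\cM$ be the space defined by $f_q=\dots=f_{d-1}=0$. Let $r\geq1$ be the largest index with $P_1,\dots,P_r\in P+\R$, and write $P_1\cdots P_r=F(P)$ with $F$ monic. Define $\tilde r\geq0$ and $\tilde F$ in the same way, \emph{using the same $P$}.

The space $\cU$ has the basis $e_{k,i}:=z^iP_1\cdots P_k$, where $0\leq k\leq n$ and $0\leq i<q$. The degrees $kd+i$ are distinct, and $e_{k,i}\in\cM$ for $k\leq r$. Suppose that $r<n$. Then $P_{r+1}=P+R$ with $1\leq\deg R<d$, and
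\[
e_{r+1,i}=z^iPF(P)+z^iR\,F(P)\,.
\]
Put $\nu:=\max(0,q-\deg R)$, so that $\nu<q$. We have $\deg(z^iR)<q$ for $i<\nu$, while $q\leq\deg(z^\nu R)<d$. Hence the least degree of an element of $\cU\setminus\cM$ is $(r+1)d+\nu$. If $r=n$, there is no such element. The same analysis applies to the rearrangement. It follows that $\tilde r=r$, and that $\tilde\nu=\nu$ if $r<n$.

We claim that $F=\tilde F$. For $r=n$ this follows from the equality of the full products. For $r<n$, the difference $e_{r+1,\nu}-\tilde e_{r+1,\nu}$ lies in $\cU$ and has degree less than $(r+1)d+\nu$, so it lies in $\cM$. Take its coefficient $f_j$ for $j=\deg(z^\nu R)$. We get $cF=\tilde c\tilde F$, where $c\neq0$ and $\tilde c$ are the coefficients of $z^j$ in $z^\nu R$ and $z^\nu\tilde R$. Both $F$ and $\tilde F$ are monic, and the claim follows.

Thus $\tilde P_1,\dots,\tilde P_r$ is a permutation of the mutually matched polynomials $P_1,\dots,P_r$. The terms $k<r$ of $\cU$ have degree less than $\deg F(P)$. So $\{f\colon F(P)f\in\cU\}$ is the space $\cU$ of the sequence $P_{r+1},\dots,P_n$, and also that of $\tilde P_{r+1},\dots,\tilde P_n$. These two sequences have the same product, and the induction hypothesis completes the proof.
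\end{proof}

\begin{remark}
The extra column in (iii) cannot be omitted. Take $p=q=n=2$, $\alpha=(1,1,2,2)$ and $\beta=(2,2,1,1)$. Exchanging the two steps transposes the array of rates, so it preserves the law of $\tau$. However, $(z^2-1)^2$ and $(z^2-4)^2$ are not matched.
\end{remark}

\begin{remark}
Other diagrams have symmetries that are not exchanges of steps. For $\lambda=(4,4,3,2)$, the choices $\alpha=\beta=(1,9,11,4)$ and $\tilde\alpha=\tilde\beta=(11,4,1,9)$ both give
\[
U=\spn\{1,\ z,\ z^3+6z^2,\ z^5+6z^4+150z^2\}\,.
\]
\end{remark}

\begin{remark}
The direct analog of \eqref{eq:example} for the log-gamma polymer is false. Take inverse gamma weights with these shape parameters, and let $Z$ be the partition function of the paths from $(1,1)$ to the two corners. Then $Z=Xw+Y$, where $w$ is the weight of shape $1$, and $(X,Y)$ is independent of $w$ with finite moments of order $3/2$. Hence $x\,\P(Z>x)\to\E X$ as $x\to\infty$. This limit is $1/24$ for the first array and $1/4$ for the second.
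\end{remark}

\section{From Wronskians to Fredholm determinants}\label{sec:fredholm}

From now on we consider a matched model, and write $N:=np$ for its number of rows. Here $U$ is spanned by the polynomials $z^iQ^k$ with $i<q$ and $k<n$. Hence $V:=\omega\{0\}$ consists of the solutions of
\begin{equation}\label{eq:V}
\prod_{k=1}^n\big(t_k-Q(\partial)\big)\phi=0\,,\qquad\big(\partial^iQ(\partial)^k\phi\big)(0)=0\quad(0\leq i<q,\ 0\leq k<n)\,.
\end{equation}

\begin{proposition}\label{prop:schur}
Let $t_1,\dots,t_n$ be distinct. Let $\Phi=(\phi_1,\dots,\phi_N)$ be the union of bases of the $p$-dimensional spaces
\[
\big\{\phi\colon Q(\partial)\phi=t_k\phi\,,\quad\phi(0)=\dots=\phi^{(q-1)}(0)=0\big\}\,,\qquad1\leq k\leq n\,.
\]
Let $\tau^{\rm half}$ be the passage time from $(1,1)$ after $N$ columns of length $N$, with distinct parameters $\gamma_1,\dots,\gamma_N>0$, have been attached on the left. Then, up to factors independent of $u\geq0$,
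\begin{align*}
\P(\tau\leq u)&\propto\e^{-u\sum_i\alpha_i}\Wr\Phi(u)\,,\\
\P(\tau^{\rm half}\leq u)&\propto\e^{-u\sum_i(\alpha_i+\gamma_i)}\int_{0\leq x_N\leq\dots\leq x_1\leq u}\det\big(\phi_j(x_i)\big)\det\big(\e^{\gamma_jx_i}\big)\prod_{i=1}^N\mathrm{d}x_i\,.
\end{align*}
\end{proposition}

\begin{proof}
The $\phi_j$ are $N$ independent solutions of \eqref{eq:V}, so the first formula is \eqref{eq:Wr}. Let $J_j$ be convolution with $\e^{-\gamma_jx}$ on $[0,\infty)$. The new columns replace $\Phi$ by $\Psi=J_1\cdots J_N\Phi$. The polynomials $\prod_{l\neq j}(z+\gamma_l)$ form a basis of $\R[z]_{<N}$, and $\prod_{l\neq j}(\partial+\gamma_l)\Psi=J_j\Phi$. Hence $\Wr\Psi\propto\det(J_j\phi_i)$, and the Cauchy--Binet identity gives the second formula.
\end{proof}

For $p=q=1$ we may take $\phi_j(x)=\e^{\alpha_jx}-\e^{-\alpha_jx}$. Then $\det(\phi_j(x_i))$ is the numerator of the continuous symplectic Schur function, and we recover the point-to-half-line formula of \cite{BZ19a}. For other slopes, the Dirichlet Laplacian is thus replaced by the operator $Q(\partial)$ of order $p+q$, with $q$ Dirichlet conditions.

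We next construct a contour. Let $\cT_0\subset\cT$ be a compact set containing $t_1,\dots,t_n$, and let $t_*:=\max\cT_0$. Expanding the logarithm of \eqref{eq:pencil} at the origin, we find for $t\in\cT$ that
\begin{equation}\label{eq:mu}
\mu_t:=\sum_\alpha\frac1\alpha=\sum_\beta\frac1\beta\,,\qquad Q(z)=\kappa z^2+O(z^3)\,,\qquad\kappa=\frac t2\Big(\sum_\alpha\alpha^{-2}+\sum_\beta\beta^{-2}\Big)>0\,.
\end{equation}
For real $y\neq0$, \eqref{eq:pencil} gives $|t_*-Q(\ii y)|>t_*$. Moreover, $\Re Q(\ii y)<0$ for small $y\neq0$, and $Q(\ii y)\to\infty$ as $|y|\to\infty$. By compactness, for every $T>t_*$ close enough to $t_*$, the disc $\cD:=\{t\colon|t-T|<T\}$ satisfies
\begin{equation}\label{eq:axis}
Q(\ii y)\notin\overline\cD\qquad\text{for all real }y\neq0\,.
\end{equation}
The critical values of $Q$ are real, since $Q'$ has only real zeros. We fix $T$ so that $2T$ is not one of them.

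By \eqref{eq:axis} and connectedness, for every $t\in\overline\cD\setminus\{0\}$ the polynomial $Q-t$ has $p$ zeros with positive real part and $q$ zeros with negative real part. We call the latter its \emph{left zeros}. The monic polynomial $B_t$ with these zeros depends holomorphically on $t$, and agrees with \eqref{eq:pencil} on $\cT_0$.

Let $\delta>0$ be smaller than $\min\cT_0$ and than the modulus of every nonzero critical value of $Q$. Put $\cD_\delta:=\{t\in\cD\colon|t|>\delta\}$. Let $\Gamma$ be the positively oriented boundary of the region
\[
\mathcal O:=\{z\colon\Re z>0\,,\ Q(z)\in\cD_\delta\}\,,
\]
which contains every $\alpha_i$. For $z\in\Gamma$ the zeros of $Q-Q(z)$ are simple. We write $\sum_w$ for the sum over its left zeros, and put
\[
c(z,w):=\prod_{w'\neq w}\frac{z-w'}{w-w'}\,,\qquad\bA(z):=\prod_{i=1}^N(\alpha_i-z)\,,
\]
where $w'$ runs over the other left zeros.

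\begin{theorem}\label{thm:fredholm}
In the matched model, $\P(\tau\leq u)=\det(I-K)_{L^2(u,\infty)}$ for all $u\geq0$, where $K$ is the finite rank operator with kernel
\begin{equation}\label{eq:K}
K(x,y):=-\frac1{2\pi\ii}\oint_\Gamma\sum_wc(z,w)\,\frac{\bA(w)}{\bA(z)}\,\e^{-zx+wy}\dd z\,.
\end{equation}
\end{theorem}

For $p=q=1$ the sum has the single term $w=-z$, with $c=1$. If the parameters are also equal, \eqref{eq:K} is, after a shift by $u$, the dominant one of the four terms in the kernel of \cite{BZ19b}.

\begin{proof}
For $z\in\Gamma$ and $t=Q(z)$, put
\[
\phi(x,z):=\e^{zx}-\sum_wc(z,w)\,\e^{wx}=\frac{B_t(z)}{2\pi\ii}\oint\frac{\e^{vx}}{(v-z)B_t(v)}\dd v\,,
\]
where the integral is over a large circle. The last expression is holomorphic for $z$ near $\overline{\mathcal O}$. It also shows that $\partial_x^i\phi(0,z)=0$ for $i<q$, and that $Q(\partial_x)\phi=Q(z)\phi$. For entire functions $h$ and $g$, define
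\[
\phi_h(x):=\frac1{2\pi\ii}\oint_\Gamma\frac{h(z)\phi(x,z)}{\bA(z)}\dd z\,,\qquad
\langle h,g\rangle:=\frac1{2\pi\ii}\oint_\Gamma\frac{h(z)g(z)}{\bA(z)}\dd z\,.
\]
Since $\bA$ divides $\prod_k(t_k-Q)$, the function $\phi_h$ solves \eqref{eq:V}. Both definitions depend only on classes modulo $\bA$. These classes form an $N$-dimensional algebra, on which the residue pairing $\langle\cdot,\cdot\rangle$ is nondegenerate. Choose dual bases $(h_i)$ and $(g_j)$ consisting of polynomials of degree less than $N$.

Let $h_i^u(z):=\e^{-uz}h_i(z)$, and consider the matrix
\[
\mathsf M_{ij}(u):=\big(g_j(\partial)\phi_{h_i^u}\big)(u)
=\delta_{ij}-\frac1{2\pi\ii}\oint_\Gamma\sum_wc(z,w)\,\e^{-u(z-w)}\,\frac{h_i(z)g_j(w)}{\bA(z)}\dd z\,.
\]
Multiplication by $\e^{-uz}$ on the algebra has determinant $\e^{-u\sum_i\alpha_i}$. Therefore $\det\mathsf M(u)$ is a constant multiple of $\e^{-u\sum_i\alpha_i}\Wr(\phi_{h_1},\dots,\phi_{h_N})(u)$, and hence of $\P(\tau\leq u)$ by \eqref{eq:Wr}. The constant is $1$, because $\mathsf M(u)\to I$ as $u\to\infty$.

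Now put $G_j(y):=\langle g_j,\e^{-yz}\rangle$. For $\Re w<0$, the residue theorem outside $\Gamma$ gives
\[
\int_0^\infty\e^{wy}G_j(y)\dd y=\frac1{2\pi\ii}\oint_\Gamma\frac{g_j(z)}{\bA(z)(z-w)}\dd z=-\frac{g_j(w)}{\bA(w)}\,.
\]
Thus $\mathsf M_{ij}(u)=\delta_{ij}+\int_0^\infty H_i(y)G_j(y)\dd y$, where
\[
H_i(y):=\frac1{2\pi\ii}\oint_\Gamma\frac{\e^{-uz}h_i(z)}{\bA(z)}\sum_wc(z,w)\,\bA(w)\,\e^{w(u+y)}\dd z\,.
\]
The functions $G_j$ and $H_i$ decay exponentially. By Sylvester's identity, $\det\mathsf M(u)=\det(I+L)_{L^2(0,\infty)}$ with $L(x,y)=\sum_iG_i(x)H_i(y)$.

The sum over $w$ in $H_i$ equals $\bA(\partial_y)[\e^{z(u+y)}-\phi(u+y,z)]$, so it is holomorphic near $\overline{\mathcal O}$. By duality of the bases, $\sum_iG_i(x)h_i(z)\equiv\e^{-xz}$ modulo $\bA$. Hence $L(x,y)=-K(u+x,u+y)$.
\end{proof}

\section{Steepest descent analysis and GOE}\label{sec:GOE}

To analyze \eqref{eq:K} we must control all pairs $(z,w)$ and all parameters $t_k$ on a single contour. The following monotonicity property does this. For $t\in\cT$, put
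\[
\rho_t(z,w):=\frac{A_t(w)}{A_t(z)}\,\e^{-\mu_t(z-w)}\,.
\]

\begin{lemma}\label{lem:monotone}
Let $t\in\cT$. If $|t-Q(z)|=|t-Q(w)|\geq t$ and $\Re w<\Re z$, then $|\rho_t(z,w)|<1$.
\end{lemma}

\begin{proof}
Put $h(z):=\log|A_t(z)|+\mu_t\Re z$ and $g(z):=\log|B_t(z)|-\mu_t\Re z$, so that $|\rho_t(z,w)|=\e^{h(w)-h(z)}$. We must show that, on a lemniscate $\{|t-Q|=L\}$ with $L\geq t$, the function $h$ is a strictly increasing function of $\Re z$.

We use the coordinates $x=\Re z$ and $\eta=(\Im z)^2$. As $t-Q$ has real zeros, its modulus is strictly increasing in $\eta$. The lemniscate is therefore the graph of a continuous function $\eta(x)$ over the set $\mathcal X:=\{x\in\R\colon|t-Q(x)|\leq L\}$. This set is a finite union of compact intervals, and $\eta(x)>0$ except at finitely many points.

Where $\eta>0$, we have $h_\eta>0$ and $g_\eta>0$. Using both expressions for $\mu_t$ in \eqref{eq:mu}, we also find
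\[
h_x+2xh_\eta=\sum_\alpha\frac{|z|^2}{\alpha|z-\alpha|^2}>0\,,\qquad
g_x+2xg_\eta=-\sum_\beta\frac{|z|^2}{\beta|z+\beta|^2}<0\,.
\]
Along the graph $h+g=\log L$ is constant, so
\[
\frac{\mathrm dh}{\mathrm dx}=\frac{h_xg_\eta-g_xh_\eta}{h_\eta+g_\eta}
=\frac{(h_x+2xh_\eta)g_\eta-(g_x+2xg_\eta)h_\eta}{h_\eta+g_\eta}>0\,.
\]
It remains to compare the endpoints $x_1<x_2$ of a gap of $\mathcal X$. They are real points of the lemniscate. Since $L\geq t$, we have $0\in\mathcal X$, so either $x_2\leq0$ or $x_1\geq0$. On the negative real axis $h'=\sum_\alpha(\alpha^{-1}-(\alpha-x)^{-1})>0$. On the positive real axis $g'=\sum_\beta((\beta+x)^{-1}-\beta^{-1})<0$. In both cases $h(x_1)<h(x_2)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:GOE}}]
By compactness, the $\alpha_i$ and $\beta_j$ stay bounded away from $0$ and $\infty$. Hence $a_r$ and $b_r$ for $r\leq3$, and $\sigma_n^3$, are all of exact order $n$. Put $c_n:=2^{1/3}\sigma_n$, and take $\delta:=\kappa c_n^{-2}$ in the definition of $\Gamma$. Note that $a_1=\sum_k\mu_{t_k}$. By Theorem~\ref{thm:fredholm} and a change of variables, for large $n$ the probability in the statement equals $\det(I-K_n)_{L^2(s/2,\infty)}$, where
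\begin{equation}\label{eq:Kn}
K_n(\xi,\eta):=-\frac{c_n}{2\pi\ii}\oint_\Gamma\sum_wc(z,w)\prod_{k=1}^n\rho_{t_k}(z,w)\ \e^{-c_nz\xi+c_nw\eta}\dd z\,.
\end{equation}

For $t\in\partial\cD_\delta$ we have $\Re t\geq0$ and $|t|\geq\delta$. A zero $v$ of $Q-t$ in a small fixed neighborhood of the origin satisfies $t=\kappa v^2(1+O(v))$, and so $|\Re v|\geq1/(2c_n)$. By \eqref{eq:axis}, the other zeros stay at a positive distance from the imaginary axis. For large $n$, every pair $(z,w)$ in \eqref{eq:Kn} thus satisfies
\begin{equation}\label{eq:decay}
\big|\e^{-c_nz\xi+c_nw\eta}\big|\leq\e^{c_n|s|(|z|+|w|)/2}\ \e^{-(\xi+\eta-s)/2}\,,\qquad\xi,\eta\geq s/2\,.
\end{equation}
Near the origin, the equation $Q(w)=Q(z)$ has, besides $w=z$, one holomorphic solution $w=\iota(z)=-z+O(z^2)$. Fix a small $\epsilon>0$. For $z\in\Gamma$ with $|z|\leq\epsilon$, the point $\iota(z)$ is a left zero, and we call the pair $(z,\iota(z))$ \emph{principal}.

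{\bf Step 1: Principal pairs.} Let $w=\iota(z)$. The other left zeros stay away from the origin, so $c(z,w)=1+O(z)$. Taylor expansion gives
\[
\log\prod_k\rho_{t_k}(z,w)=\frac{a_2}2(z^2-w^2)+\frac{a_3}3(z^3-w^3)+O(n|z|^4)\,.
\]
The product $\prod_k(t_k-Q)$ takes the same value at $z$ and $w$. Expanding its logarithm and using $a_1=b_1$, we get
\[
\frac{a_2+b_2}2(z^2-w^2)+\frac{a_3-b_3}3(z^3-w^3)=O(n|z|^4)\,.
\]
We eliminate $z^2-w^2$ and use $z^3-w^3=2z^3+O(z^4)$. In the variable $\zeta:=c_nz$, this gives
\begin{equation}\label{eq:cubic}
\log\prod_k\rho_{t_k}(z,w)=\frac23\sigma_n^3z^3+O(n|z|^4)=\frac{\zeta^3}3+O\big(|z|\,|\zeta|^3\big)\,.
\end{equation}

The part of $\Gamma$ in $\{|z|\leq\epsilon\}$ consists of two smooth arcs with $\arg z=\pm\pi/4+O(|z|)$, joined by an arc on which $|\zeta|=1+o(1)$. It is traversed downwards. In the variable $\zeta$ it converges to the rays $\e^{\pm\ii\pi/4}[1,\infty)$, joined by an arc of the unit circle. If $\epsilon$ is small, the real part of \eqref{eq:cubic} is at most $-|\zeta|^3/6$ on the two long arcs.

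By \eqref{eq:decay}, the contribution of the principal pairs is therefore bounded by $C\e^{-(\xi+\eta)/2}$, uniformly in large $n$. By dominated convergence, it tends to
\[
\frac1{2\pi\ii}\int_{\e^{-\ii\pi/4}\infty}^{\e^{\ii\pi/4}\infty}\e^{\zeta^3/3-\zeta(\xi+\eta)}\dd\zeta=\Ai(\xi+\eta)\,.
\]

{\bf Step 2: The remaining pairs.} Consider the compact set
\[
\mathcal Z:=\{(z,w)\colon\Re w\leq0\leq\Re z\,,\ Q(z)=Q(w)\in\partial\cD\}\,.
\]
For $t\in\cT_0$, the open disc of center $t$ and radius $t$ lies in $\cD$. Hence $|t-Q(z)|\geq t$ on $\mathcal Z$. By \eqref{eq:axis}, we have $\Re w<\Re z$ on $\mathcal Z\setminus\{(0,0)\}$. Lemma~\ref{lem:monotone} shows that $|\rho_t|<1$ there.

The nonprincipal pairs in \eqref{eq:Kn} lie within $o(1)$ of $\mathcal Z$, and stay at a positive distance from $(0,0)$. By continuity and compactness, there is a $\theta<1$ such that $|\rho_t(z,w)|\leq\theta$ for all these pairs, all $t\in\cT_0$ and all large $n$.

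For large $n$, the curve $\partial\cD_\delta$ is at distance at least $\delta$ from the critical values of $Q$. These values are the zeros of the discriminant of $Q-t$, which is a polynomial in $t$. Since the zeros of $Q-t$ are bounded for $t\in\partial\cD_\delta$, their mutual distances are at least a fixed negative power of $n$. It follows that $|c(z,w)|$, $|Q'(z)|^{-1}$ and the length of $\Gamma$ are bounded by a power of $n$. By \eqref{eq:decay}, the nonprincipal pairs contribute at most
\[
n^C\,\theta^n\,\e^{Cn^{1/3}}\,\e^{-(\xi+\eta)/2}=o(1)\,\e^{-(\xi+\eta)/2}\,.
\]

{\bf Step 3: Passing to the determinants.} We have shown that $K_n(\xi,\eta)\to\Ai(\xi+\eta)$, and that $|K_n(\xi,\eta)|\leq C\e^{-(\xi+\eta)/2}$ on $[s/2,\infty)^2$ for all large $n$. By Hadamard's inequality,
\[
\big|\det\big(K_n(\xi_i,\xi_j)\big)_{i,j=1}^k\big|\leq C^kk^{k/2}\,\e^{-\sum_i\xi_i}\,.
\]
Dominated convergence therefore applies to the Fredholm series of $\det(I-K_n)$. Its limit is $F_1(s)$ by \eqref{eq:GOE}.
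\end{proof}

\end{document}
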